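# A Sharp Threshold for Learning Wasserstein Uncertainty Sets from Source Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In out-of-distribution stochastic optimization, source distributions and an unseen target are drawn independently from one meta-distribution, and an uncertainty set for the target is learned from the sources. Kernel balls admit dimension-free guarantees in this model. We determine when $p$-Wasserstein balls do, for distributions on an $m$-dimensional cube with the $\ell_p$ ground norm, $1\le p<\infty$. The learned ball must miss the target with probability at most $\nu\le 1/8$, and its radius may be $\lambda$ times that of the smallest ball enclosing the meta-distribution. There is a sharp threshold at $\kappa_p=2^{\max\{1/p,\,1-1/p\}}$. For fixed $\lambda>\kappa_p$, a weighted pooling of the sources succeeds with $O(1/\nu)$ sources in every dimension. For fixed $\lambda<\kappa_p$ and large $m$, every rule needs $\Omega(m/\nu)$ sources, even if they are observed exactly and a small fixed additive enlargement is allowed. With that enlargement, $O(m/\nu)$ sources suffice. We also find the exact out-of-distribution risk of the empirical 2-Wasserstein barycenter of $M$ sources. In the worst case over dimensions and meta-distributions, its mean squared distance to the target is $3-1/M$ times the optimum. For plain pooling the factor is $2$, which is minimax optimal.

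## 1 Introduction

Consider the stochastic program
$$\min_{\mathbf x\in\mathcal X}\ \mathbb E_{\boldsymbol\xi\sim\mathbb P}\{f(\mathbf x,\boldsymbol\xi)\}$$
when no data from $\mathbb P$ are available. Li, Xu, Huang and Shang [1] model $\mathbb P$ and $M$ related sources $\mathbb P_1,\dots,\mathbb P_M$ as independent draws from a meta-distribution $\Psi$. They enclose the kernel mean embeddings of the sources in a ball and optimize against the worst distribution in it. If the ball contains $\mathbb P$, the worst-case cost bounds the true cost of every decision.

The same plan is attractive for Wasserstein balls, whose worst-case problems often have finite convex reformulations [2]. However, a center must be learned, and any error in the center has to be paid for with a larger radius.

**Problem 1.** *How many sources are needed to learn a Wasserstein ball that covers an unseen distribution and is nearly as small as possible, and where should it be centered?*

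Three lines of work bear on this problem.

**Generalization across sources.** For the kernel ball of [1], enlarging the squared radius by $\gamma$ gives an excess miss probability of order $1/(\gamma\sqrt M)$, whatever the dimension. The proof uses the inner product. Dwork, Hu and Shao [3] characterize, up to logarithms, the number of domains needed to learn a classifier. Neither work treats transport distances.

**Wasserstein barycenters.** The barycenter [4] is a standard center in multi-source robust optimization [5], and intersections of balls are an alternative [6]. Empirical barycenters converge at a dimension-free rate when the optimal transport maps are sufficiently well conditioned [7]. Slower rates hold under assumptions on the densities [8]. Stochastic mirror descent applies on a fixed finite support [9]. Barycenters are NP-hard to compute [10], while simple centers built from the inputs approximate their objective within a factor of two [11, 12].

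**Geometry of transport distances.** Wasserstein spaces can be far from Hilbertian. Khot and Naor [13] showed this using uniform distributions on cosets of linear codes, and Andoni, Naor and Neiman [14] proved universality results. These works concern embeddings rather than learning.

### Open challenge and our results

The results above do not say what can be learned from a limited number of sources without regularity assumptions. We answer this question in terms of
$$\kappa_p:=2^{\max\{1/p,\ 1-1/p\}},\qquad\text{so that }\kappa_1=2\text{ and }\kappa_2=\sqrt2 .$$
Our contributions, all for the cube with the $\ell_p$ ground norm, are as follows.

- We give a greedy pooling rule whose ball misses the target with probability at most $T/M$ after $T$ rounds. Its radius is within a factor $\kappa_p(1+1/T)^{1/p}$ of optimal in every dimension (Theorem 1).
- We prove that $\kappa_p$ is a sharp threshold. In large dimension $m$, any smaller factor requires a number of sources linear in $m$. Linearly many suffice when a fixed additive enlargement is allowed. For $p=2$ we also find the order of the source complexity above the threshold (Theorem 5).
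- For $p=2$ we determine the worst-case ratio, over all dimensions, between the mean squared distance to the target and its optimum. It is $2$ for pooling, which is minimax, and $3-1/M$ for the empirical barycenter (Theorem 6). The barycenter's worst case thus deteriorates as sources are added.

The upper bounds for balls combine known tools: farthest-point selection [15], a leave-one-out argument from scenario optimization [16], an $L_p$ inequality [17], and exponential weights [18]. The main new ingredients are the hard instances and the analysis of the barycenter. The hard instances use codes, as in [13], and a rank argument from list decoding due to Zyablov and Pinsker [19].

**Structure.** Section 2 presents the learning rules and their guarantees. Section 3 gives the threshold and the barycenter theorem, and Section 4 concludes. Proofs are in Appendix A.

**Notation.** Fix $p\in[1,\infty)$ and let $\|\cdot\|$ be the $\ell_p$ norm. We write $\mathcal W(\mathbb Q,\mathbb P)=\min(\mathbb E\|Z-Y\|^p)^{1/p}$, where the minimum is over couplings of $Z\sim\mathbb Q$ and $Y\sim\mathbb P$. A *center* is any distribution on $\mathbb R^m$ with a finite $p$th moment. The ball with center $\mathbb Q$ and radius $r$ is $\mathbb B_r(\mathbb Q)=\{\mathbb P\in\mathcal P(\Xi):\mathcal W(\mathbb Q,\mathbb P)\le r\}$. We put $[N]=\{1,\dots,N\}$. All rules and selections are taken to be measurable.

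## 2 Proposed methodology

### 2.1 Problem setup

**Assumption 1.** The support is $\Xi=[-1,1]^m$, with diameter $D=2m^{1/p}$. The sources $\mathbb P_1,\dots,\mathbb P_M$ and the target $\mathbb P$ are i.i.d. from a distribution $\Psi$ on $\mathcal P(\Xi)$.

A decision-maker who knew $\Psi$ could enclose it using the radius
$$R(\Psi):=\inf_{\mathbb Q}\ \sup_{\mathbb P\in\operatorname{supp}\Psi}\mathcal W(\mathbb Q,\mathbb P).$$
A *rule* maps the sources, possibly at random, to a center $\hat{\mathbb Q}$ and a radius $\hat r$. Except in Proposition 3, the sources are observed exactly. This only strengthens the lower bounds, since a rule can simulate samples.

**Definition 1 (Source complexity).** Let $\lambda\ge1$, $\gamma\ge0$ and $\nu\in(0,1)$. A rule is *$(\lambda,\gamma,\nu)$-valid* if, for every $\Psi$,
$$\hat r\le\lambda R(\Psi)+\gamma D\ \text{ almost surely},\qquad \Pr\{\mathbb P\notin\mathbb B_{\hat r}(\hat{\mathbb Q})\}\le\nu .$$
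The probability is over the sources, the target and the rule. We write $M^*(m,\lambda,\gamma,\nu)$ for the least $M\ge1$ that admits a valid rule.

### 2.2 Uncertainty set learning

The following rule repeatedly adds the worst-represented source to a pool.

**Algorithm 1 (Greedy pooling).** *Input:* $M\ge2$ sources and an integer $T\ge1$.

1. Set $\mathbb S_0=\mathbb P_1$. The sources $\mathbb P_2,\dots,\mathbb P_M$ are the *candidates*. Give them independent uniform labels for breaking ties.
2. For $t=1,\dots,T$, set $\mathbb Q_t=\frac1t\sum_{s=0}^{t-1}\mathbb S_s$. Let $\mathbb S_t$ be the candidate farthest from $\mathbb Q_t$, and put $r_t=\mathcal W(\mathbb Q_t,\mathbb S_t)$. A candidate may be selected repeatedly.
3. Return a pair $(\hat{\mathbb Q},\hat r)=(\mathbb Q_t,r_t)$ with the smallest $r_t$.

The algorithm solves at most $TM$ transport problems. For empirical sources its center is a reweighting of the pooled data, so the resulting decision problem is an ordinary Wasserstein robust program.

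### 2.3 Out-of-distribution generalization guarantees

**Theorem 1 (Dimension-free guarantee).** *Algorithm 1 satisfies*
$$\hat r\le\kappa_p(1+1/T)^{1/p}R(\Psi)\ \text{ almost surely},\qquad \Pr\{\mathbb P\notin\mathbb B_{\hat r}(\hat{\mathbb Q})\}\le T/M .$$

The factor $\kappa_p$ can be removed by replacing pooling with exponential weights on a grid, in the spirit of [9]. The grid has exponential size, so this result is statistical only.

**Proposition 2 (Dimension-dependent guarantee).** *Let $\gamma\in(0,1)$ and*
$$T=\left\lceil\tfrac12(2/\gamma)^{2p}\,m\log\lceil1/\gamma\rceil\right\rceil .$$
*Then $M^*(m,1,\gamma,\nu)\le\lceil T/\nu\rceil$.*

The next two results treat finite samples and outlying sources, both of which are part of the model in [1].

**Proposition 3 (Finite samples).** *Run Algorithm 1 on empirical distributions $\hat{\mathbb P}_i$, each formed from $n$ independent samples of $\mathbb P_i$. Then*
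$$\Pr\Big\{\mathcal W^p(\hat{\mathbb Q},\mathbb P)>\hat r^{\,p}+\frac{D^p}{2\sqrt n}\Big\}\le\frac{2T}{M},$$
*and almost surely $\hat r\le\kappa_p(1+1/T)^{1/p}\big(R(\Psi)+\max_i\mathcal W(\mathbb P_i,\hat{\mathbb P}_i)\big)$.*

The correction needed for coverage is dimension-free relative to $D$. The radius bound still contains the usual empirical Wasserstein error.

**Proposition 4 (Outlying sources).** *Suppose some ball of radius $R$ has $\Psi$-mass at least $1-\alpha$. Let $M\ge2T$, $\delta\in(0,1)$ and*
$$\epsilon=\sqrt{\frac{T\log(M+1)+\log(2/\delta)}{M}}<1-\alpha .$$
*Consider the balls that are centered at a uniform mixture of at most $T$ sources, with repetitions allowed, and contain at least $(1-\alpha-\epsilon)M$ sources. Choose one of smallest radius. With probability at least $1-\delta$, its radius is at most $\kappa_p(1+1/T)^{1/p}R$ and its $\Psi$-mass is at least $1-\alpha-2\epsilon-T/M$.*

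## 3 Fundamental limits

### 3.1 The number of sources

**Theorem 5 (Sharp threshold).** *Let $0<\nu\le1/8$. For $\lambda>\kappa_p$, put $T_\lambda=\lceil((\lambda/\kappa_p)^p-1)^{-1}\rceil$.*

*(a) **Above the threshold.** If $\lambda>\kappa_p$, then $M^*(m,\lambda,\gamma,\nu)\le\lceil T_\lambda/\nu\rceil$ for all $m$ and all $\gamma\ge0$.*

*(b) **Below the threshold.** If $1\le\lambda<\kappa_p$, there are $c,m_0>0$ and $\gamma_0\in(0,1)$, depending only on $p$ and $\lambda$, such that*
$$M^*(m,\lambda,\gamma,\nu)\ge c\,m/\nu\qquad\text{for all }m\ge m_0\text{ and }0\le\gamma\le\gamma_0 .$$
*For each fixed $\gamma\in(0,\gamma_0]$, we have $M^*=\Theta(m/\nu)$ on $m\ge m_0$.*

*(c) **Approach to the threshold.** If $p=2$ and $\sqrt2<\lambda<2$, then for all $m$ large enough in terms of $\lambda$,*
$$\frac{T_\lambda}{28\,\nu}\le M^*(m,\lambda,0,\nu)\le\Big\lceil\frac{T_\lambda}{\nu}\Big\rceil,\qquad T_\lambda=\Big\lceil\frac{2}{\lambda^2-2}\Big\rceil .$$

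The lower bounds allow arbitrary centers and unlimited computation. In the hard instance, each source is the uniform distribution on a linear code, conditioned on the value of one symbol.

Any small constant fraction of the positions lies in the support of a single short codeword. Erasing that support makes the corresponding sources identical, so they have a common center nearby. On the other hand, the codewords close to any fixed point agree in almost all positions, so no center is close to most sources. A rule would have to identify the right short codeword, and the observed sources do not reveal it.

**Remark 1 (Euclidean ground norm).** Suppose $\mathcal W$ and $D$ are defined with the Euclidean norm for every $p$. Theorem 1 still holds, because Euclidean space embeds isometrically in $L_p$. The proof of Lemma A.4 bounds distances pointwise. Running it with exponent $2$ and raising those bounds to the power $p/2$ gives the lower bound in (b) for $\lambda<\max\{\sqrt2,2^{1-1/p}\}$. Thus the threshold is again $\kappa_p$ for $p\ge2$. For $p<2$ we only locate it in $[\sqrt2,2^{1/p}]$.

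### 3.2 Pooling versus the barycenter

Now let $p=2$, and judge a center by its mean squared distance to the target. The best possible value is
$$\sigma^2(\Psi):=\inf_{\mathbb Q}\mathbb E\,\mathcal W^2(\mathbb Q,\mathbb P)\le R^2(\Psi).$$
An *empirical barycenter* is a minimizer of $\sum_i\mathcal W^2(\mathbb Q,\mathbb P_i)$. In a Hilbert space, the mean of $M$ sources has risk $(1+1/M)\sigma^2$. Wasserstein space behaves very differently.

**Theorem 6 (Exact out-of-distribution risk).** *Let $p=2$.*

*(a) **Pooling.** The center $\bar{\mathbb P}=\frac1M\sum_i\mathbb P_i$ satisfies $\mathbb E\,\mathcal W^2(\bar{\mathbb P},\mathbb P)\le2\sigma^2(\Psi)$.*

*(b) **Optimality of pooling.** For each $\epsilon\in(0,1)$ there is $c>0$ with the following property. If $1\le M\le cm$, then for every estimator $\hat{\mathbb Q}$ there is a $\Psi$ with*
$$\mathbb E\,\mathcal W^2(\hat{\mathbb Q},\mathbb P)\ge(2-\epsilon)\sigma^2(\Psi)+cD^2 .$$

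*(c) **The barycenter.** Every empirical barycenter $\hat{\mathbb Q}$ satisfies*
$$\mathbb E\,\mathcal W^2(\hat{\mathbb Q},\mathbb P)\le(3-1/M)\,\sigma^2(\Psi).$$

*(d) **Sharpness.** For every $M\ge1$ and $\epsilon\in(0,1)$, there are a dimension $m$ and a $\Psi$ with $\sigma^2(\Psi)>0$ such that*
$$\Pr\big\{\mathcal W^2(\hat{\mathbb Q},\mathbb P)\ge(3-1/M-\epsilon)R^2(\Psi)\big\}\ge1-\epsilon .$$
*This holds whenever $\hat{\mathbb Q}$ is an empirical barycenter, or the center of a smallest ball enclosing the sources.*

Part (a) is the population form of the known factor-two approximation [11, 12]. Part (b) shows that this factor is a statistical barrier. In particular, even on the cube, no estimator has an excess risk that vanishes relative to $D^2$ uniformly in the dimension. Dimension-free rates such as those of [7] therefore need some restriction on $\Psi$.

Parts (c) and (d) show that the worst-case ratio of the barycenter is exactly $3-1/M$. Part (d) also covers the direct Wasserstein counterpart of the enclosing ball in [1]. As $M$ grows, that center can require a radius factor approaching $\sqrt3$, while greedy pooling approaches $\sqrt2$.

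## 4 Concluding remarks

For the $\ell_p$ ground norm, the price of learning a Wasserstein uncertainty set from a dimension-free number of sources is the factor $\kappa_p$ in the radius. Weighted pooling comes arbitrarily close to this factor. Improving on it requires a number of sources proportional to the dimension. For $p=2$ and $M\ge2$, the empirical barycenter has a strictly larger worst-case risk than pooling.

These are worst-case statements, and barycenters can do much better for regular families [7]. Two questions remain open here: the exact threshold for the Euclidean ground norm when $p<2$, and the optimal dependence on $\gamma$ below the threshold.

## Appendix A: Proofs

We use four standard facts from optimal transport [20]. Couplings with a common marginal can be glued. Optimal couplings can be selected measurably. The map $\mathcal W^p$ is convex under mixing in each argument. On compact sets, Kantorovich duality holds with attainment.

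### A.1 Supporting lemmas

**Lemma A.1.** *Let $\mathbb S_0,\dots,\mathbb S_T$ lie in a ball of radius $R$, and put $\mathbb Q_t=\frac1t\sum_{s<t}\mathbb S_s$. Then*
$$\min_{t\in[T]}\mathcal W^p(\mathbb Q_t,\mathbb S_t)\le\kappa_p^p(1+1/T)R^p .$$

*Proof.* Let $X'$ be an independent copy of a scalar random variable $X$. The linear map $X\mapsto X-X'$ has norm at most $2$, $\sqrt2$ and $2$ on $L_1$, $L_2$ and $L_\infty$, respectively. As in [17], Riesz–Thorin interpolation gives
$$\mathbb E|X-X'|^p\le\kappa_p^p\,\mathbb E|X|^p .$$

Let $Z$ be distributed as the center of the ball. Glue optimal couplings to obtain $Y_t\sim\mathbb S_t$ with $\mathbb E\|Y_t-Z\|^p\le R^p$. Apply the inequality coordinatewise to the uniform distribution on the $T+1$ vectors $Y_t-Z$, and take expectations. This gives
$$\sum_{0\le s<t\le T}\mathcal W^p(\mathbb S_s,\mathbb S_t)\le\tfrac12\kappa_p^p(T+1)^2R^p .$$
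By convexity, the left side is at least $\sum_{t=1}^Tt\,\mathcal W^p(\mathbb Q_t,\mathbb S_t)$. Divide by $T(T+1)/2$. ∎

**Lemma A.2.** *In Algorithm 1, let $\mathbb Q_t$ be any fixed function of $\mathbb S_0,\dots,\mathbb S_{t-1}$. Then $\Pr\{\mathcal W(\hat{\mathbb Q},\mathbb P)>\hat r\}\le T/M$.*

*Proof.* Condition on $\mathbb P_1$, and run the algorithm with the target as an extra labeled candidate. The $M$ candidates are exchangeable and at most $T$ are selected. The target is therefore selected with probability at most $T/M$. If it is never selected, this run coincides with the original one, and $\mathcal W(\mathbb Q_t,\mathbb P)\le r_t$ for all $t$. ∎

The *weight* of a vector over a finite field is its number of nonzero entries.

**Lemma A.3 (A code with many short words and small lists).** *Fix a prime power $q$, a number $\eta\in(0,1/5]$ and an integer $A\ge1$. There is $\delta>0$ such that, for all large $N$, with $d=\lfloor\delta N\rfloor$ and $k=\lfloor\eta d/4\rfloor$, some linear code $\mathcal C\subseteq\mathbb F_q^N$ has the following properties.*

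*(i) For every $S\subseteq[N]$ with $|S|\le k$, some $u\in\mathcal C$ of weight at most $d$ equals $1$ on $S$.*

*(ii) Let $v\in\mathbb F_q^N$ and $J\subseteq[N]$ with $|J|\le Ad$. The codewords that differ from $v$ in at most $(1-2\eta)d$ positions outside $J$ all coincide with $v$ outside one common set of at most $\eta^2N$ positions.*

*Proof.* Put $h=\log(N/d)\ge\log(1/\delta)$, and let $s$ be the least integer with $q^s\ge e^{(1-\eta)dh}$. Let $\mathcal C$ be the kernel of a uniformly random $s\times N$ matrix. Any $t$ linearly independent vectors all lie in $\mathcal C$ with probability $q^{-st}$.

Below, the constants in $O(d)$ depend on $q,\eta,A$ but not on $\delta$. We use $\sum_{i\le x}\binom Ni\le(eN/x)^x$ for $0<x\le N$.

For (i), it suffices to treat $|S|=k$. The number of $0/1$ vectors of weight $d$ that equal $1$ on $S$ is
$$\binom{N-k}{d-k}\ge(N/d)^{d-k}\ge e^{(1-\eta/4)dh}.$$
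These vectors are pairwise linearly independent, so their memberships in $\mathcal C$ are pairwise independent. By Chebyshev's inequality, the probability that none lies in $\mathcal C$ is at most $q\,e^{-3\eta dh/4}$. There are at most $e^{\eta dh/4+O(d)}$ sets $S$. Hence (i) fails with probability at most $e^{-\eta dh/2+O(d)}$.

For (ii), enlarge $J$ so that $|J|=Ad$. Let $E_J$ be the set of vectors with at most $(1-2\eta)d$ nonzero entries outside $J$. Then $|E_J|\le e^{(1-2\eta)dh+O(d)}$, and there are at most $e^{Adh+O(d)}$ sets $J$.

Put $t=\lceil(A+2)/\eta\rceil$. Call $\mathcal C$ *bad* if there are $J$ and $y_0,\dots,y_t\in E_J$ such that the $t$ differences $y_i-y_0$ are linearly independent codewords. The probability of this is at most
$$\exp\big\{[A+(t+1)(1-2\eta)-t(1-\eta)]\,dh+O(d)\big\}\le e^{-dh+O(d)} .$$
Choose $\delta\le\eta^2/(A+t)$ so small that both failure probabilities tend to zero as $N\to\infty$. For large $N$, some code then satisfies (i) and is not bad.

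For this code, the list $\mathcal C\cap(v+E_J)$ lies in the affine span of at most $t$ of its members. Those members all agree with $v$ outside a set of at most $Ad+td\le\eta^2N$ positions. So does every affine combination of them. ∎

We represent symbols by unit vectors in one of two ways.

- **Simplex alphabet:** $q$ is a power of $2$, and $\iota(a)$ is the standard basis vector of $\mathbb R^q$ indexed by $a\in\mathbb F_q$. Put $\rho=2$.
- **Sign alphabet:** $q=2$ and $\iota(a)=(-1)^a\in\mathbb R$. Put $\rho=2^p$.

In both cases, $\|\iota(a)-\iota(b)\|^p=\rho$ for $a\ne b$.

**Lemma A.4 (The hard family).** *Fix $p$, an alphabet and $\eta\in(0,1/5]$. There is $c>0$ such that, for all large $m$, there are integers $d,k\ge cm$ and a finitely supported meta-distribution $\Psi_0$ with the following properties.*

*(a) Any $t\le k$ members of $\operatorname{supp}\Psi_0$ lie in a ball of radius $d^{1/p}$. For $p=2$ and the simplex alphabet, they lie in a ball of squared radius $(1-1/t)d$.*

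*(b) For every center $\mathbb Q$,*
$$\Pr_{\mathbb P\sim\Psi_0}\Big\{\mathcal W^p(\mathbb Q,\mathbb P)\ge(1-3\eta)\Big(1-\eta-\frac2{q+2}\Big)\rho d\Big\}\ge\frac25 .$$

*(c) For every center $\mathbb Q$,*
$$\mathbb E_{\mathbb P\sim\Psi_0}\mathcal W^p(\mathbb Q,\mathbb P)\ge(1-\eta)(1-3\eta)(1-\eta-1/q)\rho d .$$

*Proof.* Let $N=\lfloor m/q\rfloor$ for the simplex alphabet and $N=m$ for the sign alphabet. Take $\mathcal C,d,k$ from Lemma A.3 with $A=\lceil(p/\eta)^p\rceil$. Map words into $\Xi$ by applying $\iota$ to each symbol and padding with zeros.

For $j\in[N]$ and $b\in\mathbb F_q$, let $\mathbb P_{j,b}$ be uniform on
$$\{\iota(w):w\in\mathcal C,\ w_j=b\}.$$
This set is nonempty by Lemma A.3(i). Let $\Psi_0$ be the law of $\mathbb P_{j,b}$ for uniformly random $(j,b)$.

*Part (a).* Given at most $k$ pairs $(j,b)$, take $u\in\mathcal C$ of weight at most $d$ that equals $1$ at all their positions $j$. Let $w$ be uniform on $\mathcal C$. Then
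$$Y_{j,b}:=\iota\big(w+(b-w_j)u\big)\sim\mathbb P_{j,b},$$
because each codeword with $j$th symbol $b$ has exactly $q$ preimages. Obtain $Z$ from $\iota(w)$ by setting the blocks in the support of $u$ to zero. Then $\|Z-Y_{j,b}\|^p\le d$ for each given pair, so the law of $Z$ is a suitable center.

For $p=2$ and the simplex alphabet, the distinct vectors among the $Y_{j,b}-Z$ are orthogonal and have a common squared length of at most $d$. The mean of the distinct points $Y_{j,b}$ is therefore within squared distance $(1-1/t)d$ of each of them. Use its law as the center.

*Parts (b) and (c).* Fix $z\in\mathbb R^m$, with blocks $z_j$. Let $v_j=v_j(z)$ be a symbol minimizing $\|z_j-\iota(v_j)\|$, with ties broken in a fixed order. Call a codeword $w$ *near* $z$ if
$$\|z-\iota(w)\|^p<(1-3\eta)\rho d .$$
Let $F(z)$ be the set of positions at which some near codeword differs from $v(z)$. We claim that
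$$|F(z)|\le\eta^2N. \tag{A.1}$$

This is clear if no codeword is near $z$. Otherwise $\sum_j\|z_j-\iota(v_j)\|^p\le\rho d$, so the set
$$J=\{j:\|z_j-\iota(v_j)\|>(\eta/p)\rho^{1/p}\}$$
has at most $Ad$ elements. If $j\notin J$ and $w_j\ne v_j$, then
$$\|z_j-\iota(w_j)\|^p\ge(1-\eta/p)^p\rho\ge(1-\eta)\rho .$$
A near codeword thus has at most $(1-3\eta)d/(1-\eta)\le(1-2\eta)d$ such positions. Lemma A.3(ii) now gives (A.1).

Let $Z\sim\mathbb Q$. By (A.1) and Markov's inequality, at least $(1-\eta)N$ positions $j$ satisfy $\Pr\{j\in F(Z)\}\le\eta$. Fix such a $j$ and put $\theta_b=\Pr\{v_j(Z)=b\}$.

If $j\notin F(Z)$ and $v_j(Z)\ne b$, then no codeword with $j$th symbol $b$ is near $Z$. This bounds the cost of every coupling, so
$$\mathcal W^p(\mathbb Q,\mathbb P_{j,b})\ge(1-3\eta)(1-\eta-\theta_b)\rho d .$$
Since $\sum_b\theta_b=1$, averaging over $(j,b)$ proves (c). Also, at most $q/2$ of the $\theta_b$ exceed $2/(q+2)$. The event in (b) therefore has probability at least $(1-\eta)/2\ge2/5$. ∎

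### A.2 Proof of Theorem 1

Almost surely all sources lie in $\operatorname{supp}\Psi$. Apply Lemma A.1 with $R\downarrow R(\Psi)$ for the radius, and Lemma A.2 for the coverage. ∎

### A.3 Proof of Proposition 2

Let $V\subset\Xi$ be the product grid formed by the midpoints of $\lceil1/\gamma\rceil$ equal intervals on each axis. Every point of $\Xi$ is within $\gamma D/2$ of $V$.

Take a ball of radius $R>R(\Psi)$ containing $\operatorname{supp}\Psi$. Clip its center coordinatewise to $\Xi$, which does not increase distances to points of $\Xi$, and then round it to $V$. The resulting distribution $\mathbb Q^*$ is within $R+\gamma D/2$ of every member of $\operatorname{supp}\Psi$.

Run Algorithm 1 with the following centers on $V$:
$$\mathbb Q_t(v)\propto\exp\Big\{-\sqrt{\frac{8\log|V|}{T}}\ \sum_{s=1}^{t-1}\frac{\varphi_s(v)}{D^p}\Big\}.$$
Here $\varphi_s:V\to\mathbb R$ is an optimal Kantorovich potential for $(\mathbb Q_s,\mathbb S_s)$. It can be chosen in the form $\varphi_s(v)=\inf_{\xi\in\Xi}\{\|v-\xi\|^p-\psi_s(\xi)\}$. After adding a constant, it then takes values in $[0,D^p]$. Duality gives
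$$r_t^p\le\mathcal W^p(\mathbb Q^*,\mathbb S_t)+\langle\varphi_t,\mathbb Q_t-\mathbb Q^*\rangle .$$

The regret bound for exponential weights [18, Theorem 2.2] states that, for any sequence of functions with values in $[0,D^p]$,
$$\sum_{t=1}^T\langle\varphi_t,\mathbb Q_t-\mathbb Q^*\rangle\le D^p\sqrt{T\log|V|/2}.$$
With the stated $T$, it follows that
$$\hat r^{\,p}\le(R+\gamma D/2)^p+(\gamma D/2)^p\le(R+\gamma D)^p .$$
Let $R\downarrow R(\Psi)$ and apply Lemma A.2. ∎

### A.4 Proofs of Propositions 3 and 4

*Proposition 3.* The radius bound follows from Lemma A.1 and the triangle inequality.

Let $\hat{\mathbb P}$ be the empirical distribution of $n$ fresh samples from the target. The distributions $\hat{\mathbb P}_1,\dots,\hat{\mathbb P}_M,\hat{\mathbb P}$ are i.i.d. By Lemma A.2, the variable $X=\mathcal W^p(\hat{\mathbb Q},\hat{\mathbb P})$ satisfies $\Pr\{X>\hat r^{\,p}\}\le T/M$.

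Condition on $(\hat{\mathbb Q},\hat r,\mathbb P)$. Convexity gives $\mathbb EX\ge\mathcal W^p(\hat{\mathbb Q},\mathbb P)$. Changing one fresh sample changes $X$ by at most $D^p/n$, so the Efron–Stein inequality gives $\operatorname{Var}X\le D^{2p}/(4n)$. By Cantelli's inequality,
$$X\ge\mathcal W^p(\hat{\mathbb Q},\mathbb P)-\frac{D^p}{2\sqrt n}$$
with conditional probability at least $1/2$. The event in the proposition therefore has probability at most $2\Pr\{X>\hat r^{\,p}\}\le 2T/M$. ∎

*Proposition 4.* By Hoeffding's inequality, with probability at least $1-\delta/2$ the reference ball contains at least $(1-\alpha-\epsilon)M$ sources. Run greedy pooling on these sources, with all of them as candidates. By Lemma A.1, this produces an admissible ball with the claimed radius.

There are at most $(M+1)^T$ index tuples that define a center. For each tuple, the remaining sources number at least $M/2$ and are independent of that center.

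The one-sided Dvoretzky–Kiefer–Wolfowitz inequality [21] now applies to their distances from the center. Except with probability $e^{-M\epsilon^2}$, the empirical distribution function of these distances nowhere exceeds the true one by more than $\epsilon$. The union bound over tuples costs $\delta/2$.

The selected ball contains a fraction at least $1-\alpha-\epsilon-T/M$ of the remaining sources. The mass bound follows. ∎

### A.5 Proof of Theorem 5

Theorem 1 gives (a) and the upper bound in (c). Proposition 2 gives the upper bound in (b). Both lower bounds use the following reduction.

**Reduction.** Take $\Psi_0$ from Lemma A.4, and let $r_0^p$ be the lower bound on $\mathcal W^p$ in its part (b). Let $T\ge1$. Suppose that any $T+1$ members of $\operatorname{supp}\Psi_0$ lie in a ball of radius $R_0$, where $\lambda R_0+\gamma D<r_0$. We show that every valid rule has
$$M\ge\frac{T}{14\nu}. \tag{A.2}$$

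Draw $\mathbb S_0,\dots,\mathbb S_T$ independently from $\Psi_0$. Put $a=\min\{1/T,1/(M+1)\}$ and
$$\Psi=(1-Ta)\,\delta_{\mathbb S_0}+a\sum_{t=1}^T\delta_{\mathbb S_t}.$$
Then $R(\Psi)\le R_0$, so a valid rule returns $\hat r<r_0$.

Generate the sources and the target by drawing indices from $\{0,\dots,T\}$ with these weights. The probability that the target's index is nonzero and differs from all source indices is
$$Ta(1-a)^M\ge Ta/e .$$
Conditionally on such indices, the target has law $\Psi_0$ and is independent of the rule's output. By Lemma A.4(b), it is missed with probability at least $2/5$.

Validity holds for each realization of $\Psi$. Averaging over $\Psi$ therefore gives
$$\nu\ge\frac2{5e}\min\Big\{1,\frac T{M+1}\Big\}\ge\frac17\min\Big\{1,\frac T{M+1}\Big\}.$$
Since $\nu\le1/8$, we obtain $2M\ge M+1\ge T/(7\nu)$, which is (A.2).

**Part (b).** Use the simplex alphabet if $p\le2$ and the sign alphabet if $p>2$. In the first case, $r_0^p/d\to2=\kappa_p^p$ as $\eta\to0$ and $q\to\infty$. In the second, $r_0^p/d\to2^{p-1}=\kappa_p^p$ as $\eta\to0$.

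Fix the parameters so that $r_0=\lambda_1d^{1/p}$ with $\lambda_1>\lambda$. Since $d\ge cm$ and $D=2m^{1/p}$, there is $\gamma_0\in(0,1)$, independent of $m$, with
$$\lambda d^{1/p}+\gamma_0D<r_0 .$$
By Lemma A.4(a), the reduction applies with $R_0=d^{1/p}$ and $T=k-1$. Since $k\ge cm$, (A.2) gives the claim.

**Part (c).** Here $T_\lambda\ge2$. Put $T=T_\lambda-1$. Then $T<2/(\lambda^2-2)$, which is equivalent to $\lambda^2T/(T+1)<2$.

Use the simplex alphabet, with $\eta$ small and $q$ large enough that $r_0^2>\lambda^2dT/(T+1)$. For large $m$ we have $T+1\le k$, so Lemma A.4(a) allows $R_0^2=dT/(T+1)$. Now (A.2) and $T\ge T_\lambda/2$ give the claim. ∎

### A.6 Proof of Theorem 6

For points $Z,Y_1,\dots,Y_M$ with mean $B=\frac1M\sum_iY_i$, we will use the identity
$$\frac1M\sum_i\|Z-Y_i\|^2=\|Z-B\|^2+\frac1{M^2}\sum_{i<l}\|Y_i-Y_l\|^2. \tag{A.3}$$

**Part (a).** Fix a center $\mathbb Q$, and draw $Z\sim\mathbb Q$ independently of an i.i.d. sequence $\mathbb P_i\sim\Psi$. Draw $\tilde Y_i$ conditionally independently, using optimal couplings of $\mathbb Q$ and $\mathbb P_i$. Given $Z$ alone, the $\tilde Y_i$ are i.i.d. Hence
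$$\mathbb E\|\tilde Y_1-\tilde Y_2\|^2\le2\,\mathbb E\|\tilde Y_1-Z\|^2=2\,\mathbb E\,\mathcal W^2(\mathbb Q,\mathbb P). \tag{A.4}$$
Taking the infimum over $\mathbb Q$ gives $\mathbb E\,\mathcal W^2(\mathbb P_1,\mathbb P)\le2\sigma^2(\Psi)$. Convexity extends this bound to $\bar{\mathbb P}$.

**Part (b).** Apply Lemma A.4 with the sign alphabet. Let $\Psi$ be uniform on $k$ independent draws from $\Psi_0$, so that $\sigma^2(\Psi)\le d$.

If $M\le\eta k$, the target's index differs from all source indices with probability at least $1-\eta$. On that event, the target is a draw from $\Psi_0$ independent of $\hat{\mathbb Q}$. By Lemma A.4(c), the risk averaged over $\Psi$ is at least
$$(1-\eta)^2(1-3\eta)(2-4\eta)\,d\ge(2-\epsilon/2)\,d$$
for small $\eta$. Some realization of $\Psi$ thus has risk at least $(2-\epsilon)\sigma^2(\Psi)+\epsilon d/2$.

Both $d$ and $k$ are at least a constant multiple of $m=D^2/4$. The claim follows by choosing $c$ small, which also forces $m\ge1/c$ to be large enough for Lemma A.4.

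**Part (c).** For $M=1$ this is part (a), so let $M\ge2$.

Given the sources, glue optimal couplings of $Z\sim\hat{\mathbb Q}$ with $Y_i\sim\mathbb P_i$. The law of the mean of any coupling of the sources is a competing center. By (A.3), optimality of $\hat{\mathbb Q}$ therefore forces $Z=B$ almost surely. It also forces $(Y_i)$ to minimize $\sum_{i<l}\mathbb E\|Y_i-Y_l\|^2$ among all couplings. This is the multi-marginal description of [4].

Permute the sources uniformly at random before selecting the barycenter and the coupling, then restore their labels. This leaves the risk unchanged and makes the pairs $(\mathbb P_i,Y_i)$ exchangeable.

Put $\Delta=\mathbb E\|Y_1-Y_2\|^2$, where the expectation includes the sources. Comparing with the coupling in (A.4), and applying (A.3) with $Z=B$, gives
$$\Delta\le2\sigma^2(\Psi),\qquad\mathbb E\|B-Y_1\|^2=\tfrac12(1-1/M)\Delta .$$

Now draw fresh sources $\mathbb P_2',\dots,\mathbb P_M'$. Apply the same procedure, with independent randomization, to $(\mathbb P_1,\mathbb P_2',\dots,\mathbb P_M')$. Glue the two couplings conditionally independently along $Y_1$, obtaining $Y_2',\dots,Y_M'$.

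Given all sources and permutations, the law of $Y_1$ is $\mathbb P_1$. It follows that, given $(\mathbb P_1,Y_1)$, the tuples $(Y_2,\dots,Y_M)$ and $(Y_2',\dots,Y_M')$ are independent, identically distributed and exchangeable. With $G=\mathbb E[Y_2-Y_1\mid\mathbb P_1,Y_1]$, we obtain
$$\mathbb E\langle B-Y_1,\ Y_2'-Y_1\rangle=(1-1/M)\,\mathbb E\|G\|^2\ge0 .$$

Given all sources and permutations, $(B,Y_2')$ is a coupling of $\hat{\mathbb Q}$ and $\mathbb P_2'$. Moreover, $\mathbb P_2'$ is independent of $\hat{\mathbb Q}$, so it can serve as the target. Therefore
$$\mathbb E\,\mathcal W^2(\hat{\mathbb Q},\mathbb P)\le\mathbb E\|(B-Y_1)-(Y_2'-Y_1)\|^2\le\tfrac12(1-1/M)\Delta+\Delta\le(3-1/M)\,\sigma^2(\Psi).$$

**Part (d).** We will choose $\theta\in(0,1)$ small, then a prime $q$ large, and then $N$ large.

*Construction.* Let $e_a$ denote the standard basis vectors of $\mathbb R^q$. Represent a word $w=(w_0,\dots,w_N)\in\mathbb F_q^{N+1}$ by
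$$\big(\sqrt{1+\theta}\,e_{w_0},\ e_{w_1},\dots,e_{w_N}\big).$$
Halving all coordinates places these points in the cube and changes no ratio, so we omit this scaling.

To draw a source, choose $S\subseteq[N]$ by including each element independently with probability $\theta$, and choose $b\in\mathbb F_q$ uniformly. The source is uniform on the words satisfying
$$w_0+\sum_{j\in S}w_j=b .$$
Under every source, $(w_1,\dots,w_N)$ is uniform. Setting block $0$ to zero therefore gives a common center, and $R^2(\Psi)\le1+\theta$. Since $\Psi$ is not a point mass, $\sigma^2(\Psi)>0$.

*The sources have a better center.* Let $\mathcal E$ be the event that the sets $S_1,\dots,S_M$ of the sources are distinct and share an element. Then $\Pr(\mathcal E)\to1$ as $N\to\infty$. Fix sources in $\mathcal E$.

Take a uniform word and adjust its symbol at a shared position to satisfy each source's equation. This couples the sources. The mean of the distinct resulting points is within squared distance $1-1/M$ of each of them. Both kinds of center in the statement thus satisfy
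$$\frac1M\sum_i\mathcal W^2(\hat{\mathbb Q},\mathbb P_i)\le1-\frac1M. \tag{A.5}$$

*Structure of the empirical center.* Glue optimal couplings of $Z\sim\hat{\mathbb Q}$ with $Y_i\sim\mathbb P_i$, and let $B$ be the mean of the $Y_i$.

Call two words *adjacent* if they differ in exactly one position and that position is not $0$. Adjacent words have squared distance $2$. Other distinct words have squared distance at least $2+2\theta$. Since $S_i\ne S_l$ for $i\neq l$,
$$\Pr\{Y_i=Y_l\}\le\mathbb P_i(\operatorname{supp}\mathbb P_l)=1/q .$$
Substituting these bounds into (A.3) and (A.5) gives
$$\mathbb E\|Z-B\|^2+\frac{2\theta}{M^2}\sum_{i<l}\Pr\{Y_i,Y_l\text{ are distinct and not adjacent}\}\le\frac1q .$$
So $\hat{\mathbb Q}$ is within $q^{-1/2}$ of the law of $B$. Also, with probability at least $1-M^2/(\theta q)$, all pairs $Y_i,Y_l$ are adjacent.

Pairwise adjacent words all differ in the same position $j\ge1$; for $M=1$, take $j=1$. Block $j$ of $B$ is then the mean of $M$ distinct basis vectors. Its squared distance to every basis vector is at least $1-1/M$. The other blocks of $B$ equal those of $Y_1$.

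*Distance to the target.* The target's parameters $(S,b)$ are independent of everything above. With probability at least $1-\theta-1/q$, we have $j\notin S$ and $Y_1\notin\operatorname{supp}\mathbb P$. In that case, every word in $\operatorname{supp}\mathbb P$ differs from $Y_1$ at some position other than $j$. Hence
$$\operatorname{dist}^2(B,\operatorname{supp}\mathbb P)\ge(1-1/M)+2. \tag{A.6}$$

Overall, (A.6) fails with probability at most
$$\tau:=\Pr(\mathcal E^c)+\frac{M^2}{\theta q}+\theta+\frac1q,$$
which our order of choices makes arbitrarily small.

By Markov's inequality, with probability at least $1-\sqrt\tau-\tau$ over the sources and the target, $\mathcal E$ holds and (A.6) has conditional probability at least $1-\sqrt\tau$. On this event,
$$\mathcal W(\hat{\mathbb Q},\mathbb P)\ge\sqrt{(1-\sqrt\tau)(3-1/M)}-q^{-1/2}.$$
Together with $R^2(\Psi)\le1+\theta$, this proves (d). ∎
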